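# A Short Proof of the Self-Sustainability Recursion for Peer-to-Peer Swarms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A swarm can do without its publisher as long as its peers, taken together, hold every block of the file. Menasché et al. modeled this event, assuming Poisson arrivals, equal mean block download times, and uniform and independent block allocation. Their main theorem is a recursion for the distribution of the number of available blocks when peers leave upon completion. With $B$ blocks and the population truncated at $N$ users, it is evaluated in time $O(NB)$. Why is the recursion so simple? We obtain it in a few lines by shuffling one marker among the blocks, with no hypergeometric probabilities and no summation identity. In the same model, the marker also shows that self-sustainability strictly increases with the number of blocks, for every $B\ge1$, every positive load and every fixed mean seeding time. The original monotonicity theorem requires $B\ge4$, a load of at least $1.6$ and one particular mean seeding time.

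## 1. Introduction

Swarming lets a publisher shift the work of distributing a file onto the users who want it. This works only as far as those users hold the blocks that the others need. Menasché, Rocha, de Souza e Silva, Leão, Towsley and Venkataramani [1] quantified the effect through *self-sustainability*, the steady state probability that no block is missing among the peers.

The central result of [1], its Theorem 4.1, computes this probability by a two-term recursion. The proof there conditions on the number of blocks that a user holds. This produces a double sum of hypergeometric probabilities, which a separate identity then collapses.

Our main contribution is a proof in which that double sum never arises. We generate a user by shuffling the blocks together with a marker and giving the user everything in front of the marker. The user's contribution to the swarm is then read off from the rank of the marker among the missing blocks, and that rank is uniform. This proves the theorem in full. It also lets us remove the restrictions on file size, load and seeding time from the other theorem of [1]. All our results concern the model of [1] with equal mean block download times.

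We fix terminology in §2 and recall the model in §3. The recursion is proved in §4, and the closed forms and the file size theorem in §5. We check small cases in §6, discuss the assumptions in §7, compare with earlier work in §8 and conclude in §9.

## 2. Swarming Background

A file is cut into *blocks*, which the peers (or users) of a swarm exchange. A peer is a *leecher* while it is downloading, and a *seed* if it stays afterwards. The set of blocks that a peer holds is its *signature*. A block is *available* if it belongs to some peer's signature, and *missing* otherwise. The publisher can supply any block, but is not counted as a peer.

## 3. Model

We use the two-layer model of [1], with the notation of Table 1.

| Symbol | Meaning |
|---|---|
| $B\ge1$ | number of blocks |
| $\lambda>0$ | arrival rate of users |
| $1/\mu>0$ | mean download time of each block |
| $\rho=\lambda/\mu$ | load |
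| $1/\gamma\ge 0$ | mean seeding time ($\gamma=\infty$ means no seeds) |
| $V$ | number of available blocks |

*Table 1: Notation.*

### 3.1 User Dynamics

A user holding $h$ blocks is in *stage* $h$. Users arrive as a Poisson process and pass through stages $0,\dots,B$, each an infinite-server queue. We take the steady state of this system as the specification of the upper layer. The stage populations are independent Poisson variables, with mean $\rho$ in each of the stages $0,\dots,B-1$ and mean $\lambda/\gamma$ in stage $B$.

### 3.2 Block Allocation for a Given Population

Given the stage populations, signatures are independent. The signature of a user in stage $h$ is uniform among the sets of $h$ blocks.

### 3.3 Self-Sustainability

Let $p(v;\gamma)=P(V=v)$, and let $p_n(v;\gamma)$ be the same probability given that $n$ users are present. We omit $\gamma$ when $\gamma=\infty$. The self-sustainability is $A(B;\gamma)=P(V=B)$.

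Some block is missing exactly when there is no seed and the leechers fail to cover the file. These two events are independent, so

$$1-A(B;\gamma)=e^{-\lambda/\gamma}\,\bigl(1-A(B;\infty)\bigr).\tag{1}$$

## 4. A Short Derivation of the Solution Algorithm

The proof rests on two observations, one for each layer.

The first is Poisson splitting (verified in Appendix A). If $\gamma=\infty$, the swarm consists of a Poisson number of users, with mean $B\rho$, whose stages are independent and uniform on $\{0,\dots,B-1\}$. If $\gamma=\mu$, the same holds with mean $(B+1)\rho$ and stages uniform on $\{0,\dots,B\}$.

The second is a way to draw a stage and a signature at once. Put the $B$ blocks and one marker in uniformly random order, and call the blocks in front of the marker a *marker set*. Its size is uniform on $\{0,\dots,B\}$, and sets of equal size are equally likely. Hence, when $\gamma=\mu$, a user's signature is a marker set. When $\gamma=\infty$, it is a marker set conditioned not to be the whole file, an event of probability $B/(B+1)$.

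**Lemma 4.1.** *Of any $m$ given blocks, the number that belong to a marker set is uniform on $\{0,\dots,m\}$.*

*Proof.* These $m$ blocks and the marker are in uniformly random relative order, so the marker is equally likely to have each of the $m+1$ ranks. ∎

**Theorem 4.1** ([1, Theorem 4.1]). *In the model of §3 with $\gamma=\infty$,*

$$p(v)=\sum_{n=0}^{\infty}p_n(v)\,e^{-B\rho}\frac{(B\rho)^n}{n!},\qquad 0\le v\le B,\tag{2}$$

*where*

$$p_n(v)=\begin{cases}
1/B^n, & n\ge1,\ v=0,\\[2pt]
p_n(v-1)+\dfrac{B+1}{B(B-v+1)}\,p_{n-1}(v), & n\ge1,\ 0<v<B,\\[6pt]
1, & n=0,\ v=0,\\
0, & n=0,\ v\ne0,
\end{cases}\tag{3}$$

*and $p_n(B)=1-\sum_{v<B}p_n(v)$. The sums (2), truncated at $n=N\ge1$, can be computed for all $v$ in $O(NB)$ operations.*

*Proof.* The first observation gives (2). It also gives $p_n(0)=B^{-n}$, since $V=0$ means that every user is in stage 0. The formulas for $n=0$ and for $v=B$ are immediate.

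Let $n\ge1$ and $0\le k\le v<B$. Fix the signatures of the first $n-1$ users, and suppose that they cover $k$ blocks. By Lemma 4.1, applied to the $B-k$ missing blocks, an independent marker set brings the count to $v$ with probability $1/(B-k+1)$. A marker set that does so is not the whole file, because $v<B$. Conditioning it not to be the whole file therefore just multiplies this probability by $(B+1)/B$. Thus

$$p_n(v)=\frac{B+1}{B}\sum_{k=0}^{v}\frac{p_{n-1}(k)}{B-k+1},\qquad 0\le v<B.\tag{4}$$

The summand does not depend on $v$. Subtracting (4) at $v-1$ from (4) at $v$ gives (3).

Finally, each row $p_n(\cdot)$ is obtained from the previous row in $O(B)$ operations, and each Poisson weight is the previous weight times $B\rho/n$. The total cost is $O(NB)$. ∎

## 5. Model Analysis

The proof of the main theorem is now complete. This section draws two further consequences from Lemma 4.1.

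### 5.1 Closed-Form Expressions

Let $\gamma=\mu$. By Lemma 4.1, $n$ users all lack $m$ given blocks with probability $(m+1)^{-n}$. Inclusion/exclusion (see Appendix B) then recovers equations (18) and (19) of [1]:

$$p_n(v;\mu)=\binom Bv\sum_{l=0}^{v}(-1)^l\binom vl(B-v+l+1)^{-n},\tag{5}$$

$$A(B;\mu)=\sum_{l=0}^{B}(-1)^l\binom Bl e^{-(B+1)\rho l/(l+1)}.\tag{6}$$

### 5.2 File Size and Self-Sustainability

Theorem 5.1 of [1] applies the Bonferroni inequalities to (6) and concludes that self-sustainability increases with $B$ when $B\ge4$, $\rho\ge1.6$ and $\gamma=\mu$. For smaller loads and for $\gamma=\infty$, that paper gives numerical evidence. The following argument covers all cases and does not use (6).

**Theorem 5.1** (File size). *In the model of §3, fix $\lambda,\mu>0$ and $0<\gamma\le\infty$. Then $A(B+1;\gamma)>A(B;\gamma)$ for every $B\ge1$.*

*Proof.* By (1), changing $\gamma$ multiplies $1-A(B;\gamma)$ by a positive factor that does not depend on $B$. So we may take $\gamma=\mu$.

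A *descent at rate $r$* is a process that, at each point of a Poisson process of rate $r$, moves from its current value $m$ to a uniform element of $\{0,\dots,m\}$. For a file of $b$ blocks, the number of users is Poisson with mean $(b+1)\rho$. We may therefore reveal them one by one, at the points in $[0,\rho]$ of an auxiliary Poisson process of rate $b+1$. By Lemma 4.1, the number of blocks still missing is a descent at rate $b+1$ started at $b$. Hence $A(b;\mu)=P(T_b\le\rho)$, where $T_b$ is the time such a descent takes to reach 0.

Let $D$ be the time to reach 0 for a descent at rate 1 started uniformly on $\{0,\dots,B\}$. Let $X$ be exponential with rate $B+1$, independent of $D$.

- For $b=B$, the first Poisson point comes at rate $B+1$, and it leaves the descent uniform on $\{0,\dots,B\}$.
- For $b=B+1$, the descent leaves its initial value at rate $(B+2)\cdot\frac{B+1}{B+2}=B+1$, and it too lands uniformly on $\{0,\dots,B\}$.

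In both cases the new value is independent of the waiting time. The descents then continue at rates $B+1$ and $B+2$, respectively, so

$$T_B\overset{d}{=}X+\frac{D}{B+1},\qquad T_{B+1}\overset{d}{=}X+\frac{D}{B+2}.$$

Consequently,

$$A(B+1;\mu)-A(B;\mu)=P\left(\rho-\frac{D}{B+1}<X\le\rho-\frac{D}{B+2}\right).\tag{7}$$

The event $0<D<\rho$ has positive probability, since the descent may start at 1 and move to 0 before time $\rho$. On this event the interval in (7) has positive length and lies in $(0,\infty)$, where $X$ has positive density. So (7) is positive. ∎

In words, the first nonempty user of the larger swarm makes up for its extra block. From then on both swarms face the same task, and the larger one has more users to do it.

## 6. Evaluation on Small Cases

Take $B=2$ and $\gamma=\infty$. A signature is $\varnothing$, $\{1\}$ or $\{2\}$, with probabilities $\frac12,\frac14,\frac14$. Two users hold nothing with probability $\frac14$ and cover the file with probability $\frac18$, so $p_2(1)=\frac58$. Recursion (3) agrees: $p_2(1)=\frac14+\frac34\cdot\frac12$.

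For $\gamma=\mu$, equation (6) gives $A(1;\mu)=1-e^{-\rho}$ and $A(2;\mu)=1-2e^{-3\rho/2}+e^{-2\rho}$. The difference is $e^{-\rho}(1-e^{-\rho/2})^2$, which is positive at every load, as Theorem 5.1 requires.

## 7. Discussion

**Uniform and independent allocation.** This assumption lets us give each user a separate shuffle. We inherit it from [1], where it is compared with BitTorrent simulations.

**Equal mean download times.** This assumption makes the stage of a user uniform, like the position of the marker. Theorem 4.1 of [1] makes it too. Unequal means are handled in [1] by a different algorithm, which we do not treat.

**Fixed block size.** Theorem 5.1 holds $\mu$ fixed, as does its counterpart in [1]. It concerns adding blocks to a file, and not cutting a given file into smaller blocks.

## 8. Related Work

### Self-Sustainability of Swarms

The only earlier proof of Theorem 4.1 that we know is that of Menasché et al. [1]. After the Poisson observation, which we share, it has four steps:

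1. Compute the hypergeometric probability $\psi_h(k,v)$ that a user in stage $h$ raises the number of available blocks from $k$ to $v$.
2. Establish a recursion with a double sum over $h$ and $k$, using an extended state space (their Lemma 4.1 and Appendix C).
3. Exchange the sums and evaluate $\sum_h\psi_h(k,v)$, either by creative telescoping or by identifying it with an expected gap between white balls drawn from an urn (their Appendix D).
4. Substitute to reach (4), and take differences (their Appendix E).

The urn argument in step 3 also uses the symmetry of a random order, and it is the closest antecedent of our proof. There the symmetry evaluates a sum that has already been derived. Here the shuffle generates the user, so (4) is written down directly and Lemma 4.1 replaces steps 1–3. The final subtraction is theirs, as is relation (1). We know of no earlier proof of Theorem 5.1 without the restrictions of [1].

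### Balls and Bins

The marker is a classical device. It is the symmetry argument for Bayes' billiard table [2], in which one distinguished ball has a uniform rank among the others; see [3, Chapter 8]. Covering a set by independent random subsets is the coupon subset collection problem of Adler and Ross [4].

The chain that moves from $m$ to a uniform element of $\{0,\dots,m\}$ is also known. It counts the remaining balls in Gnedin's Bernoulli sieve [5] with uniform factors. Both this chain and its strictly decreasing version, which gives the first step of the larger swarm in §5.2, are described in [6, §2]. Corominas-Murtra et al. [7] study the strictly decreasing chain, and take differences of a sum similar to (4) to find occupation probabilities. Our contribution is to recognize this chain in the swarm model and to use it to compare consecutive file sizes.

## 9. Conclusion

In the model of [1] with equal mean download times, the self-sustainability recursion follows from one fact: a marker shuffled among $m$ blocks has a uniform rank. The same fact yields the closed forms, and shows that adding a block raises self-sustainability at every positive load.

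## Appendix A. Poisson Splitting

Take $s$ stages with independent Poisson populations of mean $\rho$. For $n=n_0+\dots+n_{s-1}$,

$$\prod_{h=0}^{s-1}e^{-\rho}\frac{\rho^{n_h}}{n_h!}=\left(e^{-s\rho}\frac{(s\rho)^n}{n!}\right)\left(\frac{n!}{n_0!\cdots n_{s-1}!}\,s^{-n}\right).$$

The right side describes a Poisson number of users, with mean $s\rho$, placed in stages independently and uniformly. Take $s=B$ for $\gamma=\infty$, and $s=B+1$ for $\gamma=\mu$.

## Appendix B. Derivation of (5) and (6)

Fix a set of $v$ blocks. It is the set of available blocks exactly when the other $B-v$ blocks are missing and none of its own is. The probability that the other $B-v$ blocks and $l$ given blocks of the set are all missing is $(B-v+l+1)^{-n}$. Inclusion/exclusion over the blocks of the set, summed over its $\binom Bv$ choices, gives (5).

For (6), set $v=B$ and average over $n$, which is Poisson with mean $(B+1)\rho$. Use $E[z^n]=e^{-(B+1)\rho(1-z)}$ at $z=1/(l+1)$.
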